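# Load Imbalance with $r$-XORs Is Logarithmic in $r$: Sharp Bounds for Distributed Storage under Uniformly Random Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storing XORs of $r$ objects in place of replicas saves space, but a request served by an XOR occupies $r$ nodes. We determine the resulting load imbalance in the model of Aktaş, Behrouzi-Far, Soljanin and Whiting. There, $n$ objects are stored on $n$ equally filled nodes, each object is served by one exact copy and $d-1$ disjoint recovery sets, and the demand vector is uniform on a simplex. Their paper states that the imbalance grows additively with $r$. We show that for every such allocation it is $\Theta(\log n/d+\log r)$ with high probability, which contradicts their lower bound at $d=\Theta(\log n)$. For $d=n^{o(1)}$ we show that the least achievable imbalance is $\max\{(1+o(1))\log n/d,\ \Lambda+o(1)\}$. For fixed $r$, the number $\Lambda$ solves $\Lambda=1+(r-1)e^{-\Lambda}$. For $r\to\infty$, it equals $\log r-\log\log\min\{r,\log d\}$. In particular, one XOR per node reduces the imbalance from $\log n$ to $(1+o(1))\log\log n$. Finally, we allow a request to read two XORs among its $r$ copies. For fixed $r$ and $s\to\infty$ copies per node with $s\log s=o(\log n)$, the least imbalance is then $(2+o(1))\log n/((r-1)s\log_2 s)$.

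## I. Introduction

A storage system has to place its data before it knows which objects will be popular. Redundancy lets it divert requests from the node that holds a popular object. Replicas do this at a high storage cost. XORs use less space, but every diverted request then loads several nodes. This paper asks how much load balance is lost in that exchange.

Load balancing has been studied in a *dynamic* and a *static* setting. In the first, requests arrive one at a time, and each picks a lightly loaded node from a few candidates [2], [3]. In the second, all demands are known and may be split optimally. Batch codes [4], including those built from sparse XORs [5], serve every demand vector with a sufficiently small total. Work on service rate regions describes all the demand vectors that a given code can serve [6], [7].

Aktaş, Behrouzi-Far, Soljanin and Whiting [1] introduced an average-case version of the static problem. They draw the demand vector uniformly from a simplex and study the *load imbalance* $\mathcal I$, the least achievable maximum load divided by the offered load per node. They consider allocations that give each object $d$ service choices, using either replicas or XORs of $r$ objects. For XORs, they conclude that the storage overhead falls by a factor $r$ while $\mathcal I$ grows additively with $r$. They assume that the required allocations exist. The follow-up [8] treats more general demand distributions, but only for replication. To our knowledge, the bounds in [1] for XORs have not been improved.

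We ask three questions.

- **Q1.** Is an imbalance linear in $r$ unavoidable?
- **Q2.** What is the least imbalance of a $d$-choice allocation with $r$-XORs, and which allocations attain it?
- **Q3.** A recovery set in [1] contains a single XOR, and it is noted there that this may waste storage. How much can a second XOR gain?

**Our contribution.** We work with $n$ objects, $n$ nodes and the demand model of [1]. All bounds hold with high probability.

**A1.** No. Every allocation has $\mathcal I=\Theta(\log n/d+\log r)$. Hence the lower bound stated in [1, Theorem 4] for $d=\Theta(\log n)$ does not hold.

**A2.** For $d=n^{o(1)}$, the optimum is the larger of $(1+o(1))\log n/d$ and a second term $\Lambda$, which we find up to an additive $o(1)$. For fixed $r$, this term is a constant. For example, 2-XORs can sustain an offered load approaching $78.2\%$ of the total capacity, and no more. When $r$ grows and exceeds $\log d$, a different obstruction takes over and $\Lambda=\log r-\log\log\log d$. Random lifts of a cyclic design attain the optimum. With a fixed number $s\ge2$ of copies per node and the best $r$, the optimum is
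$$\log\log n-\log\log\log n-\log\log\log\log n-\log(s-1)+o(1).$$
Replication with the same storage gives at least $(1-o(1))\log n/s$.

**A3.** For fixed $r$, $s\to\infty$ and $s\log s=o(\log n)$, a second XOR divides the optimal imbalance by $(1+o(1))\frac{r-1}{2r}\log_2 s$.

Sec. II gives the model. Secs. III, IV and V answer Q1, Q2 and Q3, respectively.

## II. System Model and Performance Metrics

### A. Storage and Access Model

The objects $o_1,\dots,o_n$ are bit strings of equal length, and $+$ denotes bitwise XOR. Node $i$ stores an exact copy of $o_i$. We use the same index for the node and the object.

**Definition 1.** Let $r,s\ge2$ be integers and $d=1+r(s-1)$. An *XOR copy* $(B,v)$ is the sum of a set $B$ of $r$ objects, its *members*, stored on a *host* node $v\notin B$. It gives each member $i$ the *recovery set* $(B\setminus\{i\})\cup\{v\}$. A *$(d,r)$-allocation* is a family of XOR copies such that

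- each node hosts $s-1$ of them,
- each object is a member of $d-1$ of them, and
- the recovery sets of any one object are pairwise disjoint.

The $d$ *service choices* of object $i$ are $\{i\}$ and its $d-1$ recovery sets.

These are the regular balanced $d$-choice allocations with $r$-XORs of [1]. Each node stores $s$ copies. It lies in exactly
$$(r-1)(d-1)+r(s-1)=r(d-1)\tag{1}$$
recovery sets, and these belong to distinct objects. Note that $r<d$.

An *assignment* splits the demand for each object among its service choices. A portion sent to a choice loads every node of that choice by that amount. For a demand vector $x$, let $L(x)$ be the least maximum node load over all assignments.

### B. Offered Load and Metrics

The demand vector $\rho$ is uniform on $\{\rho\ge0:\sum_i\rho_i=\Sigma\}$. The allocation does not depend on $\rho$. The load imbalance and the probability of stability are
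$$\mathcal I=\frac{L(\rho)}{\Sigma/n},\qquad \mathcal P_\Sigma=\Pr\{L(\rho)<1\}=\Pr\{\mathcal I<n/\Sigma\}.\tag{2}$$

### C. Note on the Proofs and the Notation

Proofs are in the Appendix. Logarithms are natural unless a base is shown, $\log_{(j)}$ is the $j$-fold iterated logarithm, and $x_+=\max\{x,0\}$. Parameters may depend on $n$. An event holds *w.h.p.* if its probability tends to $1$ as $n\to\infty$.

Let $X_1,\dots,X_n$ be independent exponential variables with mean $1$. We may take $\rho=\Sigma X/\sum_iX_i$ [9]. Since $L$ is homogeneous, $\mathcal I=(1+O(n^{-1/3}))L(X)$ w.h.p. All our bounds are $O(\log n)$, so it suffices to prove them for $L(X)$.

We use the following standard facts.

- The maximum of any prescribed $\Omega(n)$ of the $X_i$ is $(1+o(1))\log n$ w.h.p.
- For $\theta\ge0$, the variable $(X_i-\theta)_+$ has mean $e^{-\theta}$ and second moment $2e^{-\theta}$.
- (Chernoff) A binomial variable with mean $\kappa$ is below $(1-\eta)\kappa$ with probability at most $e^{-\eta^2\kappa/2}$.
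- (Hoeffding) A sum of at most $N$ independent variables in $[0,M]$ deviates from its mean by $y$ or more in a given direction with probability at most $\exp(-2y^2/(NM^2))$.

## III. Load Balancing with Arbitrary XOR Allocations

Splitting every demand evenly among its choices multiplies the total load by nearly $r$. It is better to use the exact copy first, as in the water-filling of [6], and to split only the demand above a threshold. Only a $1/r$ fraction of the expected demand lies above $\log r$.

**Lemma 1.** Suppose that each node $i$ stores $o_i$, that each object has $d$ pairwise disjoint service choices, and that each node lies in at most $\mu d$ of all these choices, where $\mu\ge1$. Then w.h.p.
$$\mathcal I\le(1+o(1))\Big[\log\mu+\big(1+\sqrt{(\log n)/d}\,\big)^2\Big].$$

*Proof.* See Appendix A.

**Theorem 1.** Every $(d,r)$-allocation satisfies, w.h.p.,
$$\mathcal I\le(1+o(1))\Big[\log r+\big(1+\sqrt{(\log n)/d}\,\big)^2\Big].$$

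*Proof.* By (1), Lemma 1 applies with $\mu=r$. ∎

*Remark 1.* For $d=c\log n$, [1, Theorem 4] asserts that asymptotically $\mathcal I\ge(1+\alpha)r/2$, where $\alpha=\alpha(c)>0$. For $c=1$, Theorem 1 gives $\mathcal I\le\log r+4+o(1)$. The assertion therefore fails for every allocation with $c=1$ and fixed $r\ge14$. The proof in [1] bounds the joint capacity of $1+r(d-1)$ consecutive objects by $2d$. However, their exact copies alone supply capacity $1+r(d-1)$.

## IV. Load Balancing with Optimal XOR Allocations

### A. Constructing the Allocations

We start from cyclic designs whose offsets have distinct differences, as in self-orthogonal codes [10]. For example, the offsets $\{0,1,3\}$ modulo $7$ give the $(3,2)$-allocation
$$\begin{bmatrix}a\\ b+d\end{bmatrix}\begin{bmatrix}b\\ c+e\end{bmatrix}\begin{bmatrix}c\\ d+f\end{bmatrix}\begin{bmatrix}d\\ e+g\end{bmatrix}\begin{bmatrix}e\\ f+a\end{bmatrix}\begin{bmatrix}f\\ g+b\end{bmatrix}\begin{bmatrix}g\\ a+c\end{bmatrix}.$$
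We then take a random lift [11]. The lift has a unique-neighbor property of the kind used for expander codes and batch codes [4], [12].

**Definition 2.** A $(d,r)$-allocation is *expanding* if, for every set $Z$ of at most $n/d^{15}$ objects, one can select $d-7$ recovery sets for each object in $Z$ so that all the selected sets are pairwise disjoint.

**Lemma 2.** Let $d=1+r(s-1)$ with $r,s\ge2$. A $(d,r)$-allocation exists for every $n\ge4d^3$. There is an absolute constant $d_0$ such that an expanding one exists whenever $d\ge d_0$ and $n\ge d^{15}$.

*Proof.* See Appendix B.

### B. Evaluating $\mathcal I$ and $\mathcal P_\Sigma$

The next lemma serves all but a few objects, in any allocation. An object whose demand exceeds $\theta$ sends the excess to its recovery sets. It favors sets whose nodes have little demand of their own, according to a weight function $g$.

**Lemma 3.** Let $d\to\infty$ and $0<\theta\le1+\log r$. Let $g:[0,\infty)\to[0,1]$ be measurable, and put $\gamma=\mathbb E\,g(X_1)$. Suppose that
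$$\gamma^r\ge d^{-1/5}\qquad\text{and}\qquad re^{-\theta}g(x)/\gamma\le(\theta-x)_+\ \text{ for all }x\ge0.\tag{3}$$
Then, in every $(d,r)$-allocation, there is a random set $Z$ of indices with the following properties.

1. $\mathbb E|Z|\le n/d^{21}$, and $X_i\le22\log d$ for all $i\notin Z$.
2. The demands $X_i$, $i\notin Z$, have an assignment in which each node outside $Z$ has load at most $\theta+o(1)$. The $o(1)$ term is deterministic.

*Proof.* See Appendix C.

Let $\lambda_r$ be the unique solution of $\lambda=1+(r-1)e^{-\lambda}$. It satisfies $1<\lambda_r\le1+\log r$ and $\lambda_r\ge\frac12\log r$. Define
$$\Lambda=\begin{cases}\lambda_r & \text{if } r\text{ is fixed},\\[2pt] \log r-\log\log\min\{r,\log d\} & \text{if } r\to\infty.\end{cases}$$

**Theorem 2.** Let $d=1+r(s-1)$ with $r,s\ge2$, where $r$ is fixed or tends to infinity. Fix $\varepsilon\in(0,1)$.

(i) Every $(d,r)$-allocation satisfies, w.h.p.,
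$$\mathcal I\ge\max\Big\{(1-\varepsilon)\frac{\log n}{d},\ \Lambda-\varepsilon\Big\}.$$

(ii) If $d=n^{o(1)}$, there are $(d,r)$-allocations, not depending on $\varepsilon$, that satisfy, w.h.p.,
$$\mathcal I\le\max\Big\{(1+\varepsilon)\frac{\log n}{d},\ \Lambda+\varepsilon\Big\}.$$

*Proof.* See Appendices D and E.

Theorems 1 and 2(i) together give $\mathcal I=\Theta(\log n/d+\log r)$ for every allocation. The proof of Theorem 2(i) does not use what the XOR copies contain. It applies to any code in which each object $i$ is served only by node $i$ and by $d-1$ prescribed sets of $r$ other nodes.

*Remark 2.* The triple logarithm has the following informal explanation. Suppose that $r\gg\log d$. An object with $d-1$ recovery sets can avoid a random class of nodes only if that class has density $O(\log d/r)$. So it can avoid only nodes whose own demand exceeds about $t=\log(r/\log d)$. Nodes with demand just below $t$ must accept the average XOR traffic $b=re^{-\mathcal I}$. The relation $\mathcal I\approx t+b$ then gives $b\approx\log\log d$, and hence $\mathcal I\approx\log r-\log_{(3)}d$.

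By (2), Theorem 2 determines the largest offered load that these allocations can sustain.

**Corollary 1.** Fix $r\ge2$ and $\beta>0$. Let $\Sigma=\beta n$, $d=n^{o(1)}$ and $d/\log n\to c\in(0,\infty]$. If $\beta<\min\{c,1/\lambda_r\}$, some $(d,r)$-allocations have $\mathcal P_\Sigma\to1$. If $\beta>\min\{c,1/\lambda_r\}$, all have $\mathcal P_\Sigma\to0$.

| $r$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| $\lambda_r$ | 1.278 | 1.463 | 2.101 | 3.629 |
| $1/\lambda_r$ | 0.78 | 0.68 | 0.48 | 0.28 |

### C. Constant Storage per Node

When $s$ is fixed, increasing $r$ creates more service choices at no storage cost. Theorem 2 shows how far this can be taken.

**Corollary 2.** Fix $s\ge2$, and put
$$F=\log_{(2)}n-\log_{(3)}n-\log_{(4)}n-\log(s-1).$$
For every $r=r(n)$, every $(1+r(s-1),r)$-allocation has $\mathcal I\ge F-o(1)$ w.h.p. For a suitable $r\sim\log n/((s-1)\log_{(2)}n)$, some such allocations have $\mathcal I\le F+o(1)$ w.h.p.

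*Proof.* See Appendix F.

## V. Recovery Sets with Two XORs

We now widen the class of schemes. An *$(s,r)$-scheme with two XORs per read* stores at most $s$ copies on each of the $n$ nodes. A copy is either exact or the XOR of any number of objects. A request for $o_i$ may read any set of at most $r$ copies that sum to $o_i$, provided that at most two of them are not exact. Every copy that is read loads its node.

**Theorem 3.** Fix $r\ge2$, and let $s\to\infty$ with $s\log s=o(\log n)$. Every $(s,r)$-scheme with two XORs per read satisfies, w.h.p.,
$$\mathcal I\ge(1-o(1))\,\frac{2\log n}{(r-1)\,s\log_2s},$$
and some such schemes attain this bound w.h.p. up to a factor $1+o(1)$.

*Proof.* See Appendix G.

*Remark 3.* In the same range, $(d,r)$-allocations have $\mathcal I\sim\log n/(rs)$. The construction for Theorem 3 uses simplex codes, whose service rates are known [6]. For $r=2$, the closest earlier converses are the hypercube bound for two-query locally decodable codes [13] and the rate bounds for locality two in [14]. The bound in [13] involves the logarithm of the code length, which here exceeds $\log n$. We replace it by the logarithm of the service rate. We handle $r>2$ with a random ordering of coordinates, an idea from [15].

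## VI. Conclusions

Under uniformly random demand, the price of serving requests from $r$-XORs is logarithmic in $r$. For $d=n^{o(1)}$, the best allocation is limited either by its most popular object or by the total XOR traffic, and the two costs do not add. Allowing a second XOR per read gains a further factor of order $\log s$ in the range of Theorem 3.

The results are asymptotic, and we have not optimized the constants in Lemmas 2 and 3. The expanding allocations come from a probabilistic argument. We have not treated systems with more objects than nodes, or reads that contain three or more XORs.

## VII. Appendix

### A. Proof of Lemma 1

Object $i$ sends $\min\{X_i,\log\mu\}$ to node $i$. It splits $Y_i=(X_i-\log\mu)_+$ evenly among its $d$ choices. The choices of one object are disjoint. So a given node has load at most $\log\mu+S/d$, where $S$ is a sum of at most $\mu d$ distinct variables $Y_i$.

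For $0<\tau<1$ we have $\mathbb E\,e^{\tau Y_i}=1+\frac{\tau}{\mu(1-\tau)}$. For $y>d$, the choice $\tau=1-\sqrt{d/y}$ gives
$$\Pr\{S>y\}\le\exp\Big(\frac{d\tau}{1-\tau}-\tau y\Big)=\exp\big(-(\sqrt y-\sqrt d)^2\big).$$
Take $\sqrt y=\sqrt d+\sqrt{\log n+\log\log n}$. By a union bound, all nodes have $S\le y$ with probability at least $1-1/\log n$. ∎

### B. Proof of Lemma 2

**Cyclic allocation.** Choose a set $A\subset[0,2d^3)$ of $d$ integers, containing $0$, whose nonzero differences are all distinct. This can be done greedily. A new element need only avoid the values $a+a'-a''$ and $(a+a')/2$ formed from earlier elements, and there are fewer than $2d^3$ of these. Label the nonzero elements $a_{j,l}$, with $1\le j\le s-1$ and $1\le l\le r$, and put $a_{j,0}=0$.

Let $q\ge4d^3$ and index the nodes by $\mathbb Z_q$. For each $j$, node $v$ hosts the XOR of the objects $v+a_{j,1},\dots,v+a_{j,r}$. For each $(j,l)$, object $i$ has the recovery set
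$$\{\,i+a_{j,l'}-a_{j,l}:\ 0\le l'\le r,\ l'\ne l\,\}.$$
The differences occurring in these sets are nonzero and distinct modulo $q$. So this is a $(d,r)$-allocation, and $q=n$ proves the first claim.

**Lifting.** Now let $q=4d^3$. Choose an integer $f'\equiv n\pmod q$ in $[n/(2q),\,n/(2q)+q)$. Then $n=qf+(q+1)f'$ for an integer $f$. If $d$ is large and $n\ge d^{15}$, both $f$ and $f'$ are at least $n/(4q)$.

Represent an allocation by the bipartite graph that joins each XOR copy to its members, by *member edges*, and to its host. Take the cyclic allocations on $\mathbb Z_q$ and $\mathbb Z_{q+1}$. Replace each vertex of the first by a fiber of $f$ vertices, and each vertex of the second by a fiber of $f'$ vertices. Replace each edge by an independent uniform perfect matching between the two fibers, keeping its type.

The result has $n$ nodes and the same degrees. The nodes in the choices of one object project to distinct nodes of the original graph. So the result is again a $(d,r)$-allocation.

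**Few collisions.** Fix a set $Z$ of $z$ objects, $1\le z\le n/d^{15}$, and regard the nodes of $Z$ as seen. Reveal edges one at a time by a fixed rule. In stage 1, reveal the $(d-1)z$ member edges at $Z$. In stage 2, reveal all remaining edges at the copies found in stage 1. A step is a *collision* if it leads to a vertex that has already been seen.

Since $r+1\le d$, there are at most $d^2z$ steps and at most $d^2z$ seen vertices. Given the past, each new endpoint is uniform over at least $n/(4q)-d^2z\ge n/(32d^3)$ vertices. So each step is a collision with conditional probability at most $32d^5z/n$. The probability that some $Z$ has at least $2|Z|$ collisions is at most
$$\sum_{1\le z\le n/d^{15}}\binom nz\binom{d^2z}{2z}\Big(\frac{32d^5z}{n}\Big)^{2z}\le\sum_{1\le z\le n/d^{15}}\Big(\frac{256e^3d^{14}z}{n}\Big)^z\le\sum_{z\ge1}\Big(\frac{256e^3}{d}\Big)^z.$$
This is less than $1$ for large $d$. Fix a lift in which every such $Z$ has fewer than $2|Z|$ collisions.

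**Selecting recovery sets.** Stage 1 finds at least $(d-3)z$ distinct copies. For a collision in stage 1, mark the copy that is hit. For a collision in stage 2, mark the copy being explored. If the node that is hit was first seen from a copy, mark that copy too. At most $4z$ copies are marked, so at least $(d-7)z$ of those found are unmarked.

An unmarked copy has exactly one member in $Z$, and its other $r$ neighbors are adjacent to no other copy that was found. Some $i\in Z$ is a member of at least $d-7$ unmarked copies. The corresponding recovery sets of $i$ are disjoint from all recovery sets of the objects in $Z\setminus\{i\}$. Select $d-7$ of them, and repeat the argument with $Z\setminus\{i\}$. ∎

### C. Proof of Lemma 3

Put $u=22\log d$, $\delta=d^{-1/5}$ and $Y_i=\min\{(X_i-\theta)_+,u\}$. Object $i$ reserves the rate $\min\{X_i,\theta\}$ on node $i$. On each of its recovery sets $R$, it reserves the rate
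$$\phi_{i,R}=\frac{(1+\delta)\,Y_i}{(d-1)\gamma^r}\prod_{w\in R}g(X_w).$$
Let $Z$ consist of the indices $v$ for which at least one of the following holds.

- (a) $X_v>u$.
- (b) $\sum_R\prod_{w\in R}g(X_w)<(d-1)\gamma^r/(1+\delta)$, where $R$ runs over the recovery sets of object $v$.
- (c) $\sum_{(i,R):\,v\in R}\phi_{i,R}>(1+\delta)(\theta-X_v)_++2\delta$.

An object outside $Z$ has reserved at least its demand, because (a) and (b) fail. On a node outside $Z$, the total reserved rate is at most $\theta+\delta(\theta+2)$, because (c) fails. This is $\theta+o(1)$, since $\theta\le1+\log d$. It remains to show that $\Pr\{v\in Z\}\le d^{-21}$ for large $d$.

Event (a) has probability $d^{-22}$.

The sum in (b) has $d-1$ independent terms in $[0,1]$, each with mean $\gamma^r$. Event (b) requires a deviation of at least $(d-1)d^{-2/5}/2$. By Hoeffding's inequality, its probability is at most $\exp(-(d-1)d^{-4/5}/2)$.

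For (c), condition on $X_v$. By (1), the sum has $r(d-1)$ terms. Since $\mathbb E\,Y_i\le e^{-\theta}$, its conditional mean is at most
$$(1+\delta)\,re^{-\theta}g(X_v)/\gamma\le(1+\delta)(\theta-X_v)_+.$$
Group the terms by the XOR copy from which they arise. By (3), $g$ vanishes on $[\theta,\infty)$. Thus a member $i$ with $Y_i>0$ forces the terms of all other members of that copy to vanish. Each group therefore has at most one nonzero term, and its sum is at most $4ud^{-4/5}$.

The copies that have $v$ as a member share no node other than $v$, because the recovery sets of $v$ are disjoint. The copies hosted by $v$ also share no other node, since a common member would have two recovery sets containing $v$. So the groups form two families. Each family has at most $d$ groups, and these are conditionally independent. Hoeffding's inequality, applied to each family with deviation $\delta$, bounds the probability of (c) by $2\exp(-d^{1/5}/(8u^2))$.

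The three probabilities sum to at most $d^{-21}$ for large $d$. ∎

### D. Proof of Theorem 2(i)

No service choice carries a rate above $L(X)$. Hence $L(X)\ge\max_iX_i/d$, which gives the first bound.

For the second bound, put $\theta=\Lambda-\varepsilon$ and suppose that some assignment has maximum load at most $\theta$. Let $y_i$ be the rate that object $i$ sends to its recovery sets. Then
$$(X_i-\theta)_+\le y_i\le X_i.\tag{4}$$
We show that w.h.p. no such assignment exists.

**Fixed $r$.** The total load is $\sum_iX_i+(r-1)\sum_iy_i$, and it is at most $n\theta$. By (4) and the law of large numbers, w.h.p. this requires
$$\theta\ge1+(r-1)e^{-\theta}-o(1)\ge\lambda_r-o(1),$$
which is false for large $n$.

**Growing $r$.** Here we count the load only on nodes with large demand of their own. Put $h=\min\{r,\log d\}$, which tends to infinity since $d>r$. Fix $\eta\in(0,1)$ with $(1-\eta)e^{\varepsilon}>1$. Define
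$$\kappa=\min\{r,\,4\eta^{-2}\log d\},\qquad t=\log(r/\kappa),\qquad b=re^{-\theta}=e^{\varepsilon}\log h.$$
Then $h\le\kappa\le4\eta^{-2}h$. For large $n$, it follows that
$$0<\theta-t=\log(\kappa/b)\le\log h+O(1).\tag{5}$$

Let $W=\{v:X_v\ge t\}$. Each node lies in $W$ independently with probability $\kappa/r$. Let $T$ be the set of objects all of whose recovery sets contain at least $(1-\eta)\kappa$ nodes of $W$. If $\kappa=r$, every object is in $T$. Otherwise, the Chernoff bound gives $\Pr\{i\notin T\}\le de^{-\eta^2\kappa/2}=1/d$. The event $\{i\notin T\}$ is independent of $X_i$, because no recovery set of $i$ contains node $i$.

Sum the loads of the nodes in $W$ and use (4):
$$\theta|W|\ \ge\sum_{i\in W\cap T}(X_i-y_i)+(1-\eta)\kappa\sum_{i\in T}y_i\ \ge\ t\,|W\cap T|+\big((1-\eta)\kappa-1\big)\sum_{i\in T}(X_i-\theta)_+.$$
Rearranging gives
$$(\theta-t)|W|+t\,|W\setminus T|\ \ge\ \big((1-\eta)\kappa-1\big)\sum_{i\in T}(X_i-\theta)_+.\tag{6}$$

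Both $n\kappa/r$ and $nb/r$ tend to infinity. By Chebyshev's inequality, w.h.p.
$$|W|=(1+o(1))\,n\kappa/r,\qquad\sum_i(X_i-\theta)_+=(1+o(1))\,nb/r.$$
The independence noted above and the bound $t\le\log d$ give
$$\mathbb E\big[t\,|W\setminus T|\big]\le\frac{\log d}{d}\cdot\frac{n\kappa}{r},\qquad\mathbb E\sum_{i\notin T}(X_i-\theta)_+\le\frac1d\cdot\frac{nb}{r}.$$
By Markov's inequality, these two variables are w.h.p. $o(n\kappa/r)$ and $o(nb/r)$, respectively. Dividing (6) by $n\kappa/r$ and using (5), we obtain
$$(1+o(1))\log h\ \ge\ (1-\eta-o(1))\,e^{\varepsilon}\log h.$$
This contradicts the choice of $\eta$. ∎

### E. Proof of Theorem 2(ii)

Use an expanding allocation when $d\ge d_0$, and a cyclic one otherwise. By passing to subsequences, we may assume that $d$ is bounded or tends to infinity. If $d$ is bounded, so is $r$, and Theorem 1 gives the result. Assume that $d\to\infty$.

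**Step 1: choosing $\theta$ and $g$.** For fixed $r$, take $\theta=\lambda_r$ and $g(x)=(1-x/\theta)_+$. Then
$$\gamma=(\theta-1+e^{-\theta})/\theta=re^{-\theta}/\theta.$$
So the second condition in (3) holds with equality. The first holds for large $d$, since $\gamma^r$ is a positive constant.

For $r\to\infty$, put $h=\min\{r,\log d\}$. Take $\theta=\Lambda+\varepsilon/2$ and $t=\log\big((r\log h)/h\big)$, and let $g$ be the indicator of $[0,t]$. Then $\gamma=1-h/(r\log h)\to1$. For large $n$, we have $\gamma^r\ge e^{-2h/\log h}\ge d^{-1/5}$ and
$$re^{-\theta}/\gamma=(e^{-\varepsilon/2}+o(1))\log h\ \le\ \log h-2\log\log h+\varepsilon/2=\theta-t.$$
Hence (3) holds in this case too.

**Step 2: serving all objects.** Let $Z$ be the set given by Lemma 3. By Markov's inequality, $|Z|\le n/d^{20}$ w.h.p. Let $V$ be the union of all service choices of the objects in $Z$, so that $Z\subseteq V$. Let $Z'$ be the set of objects outside $Z$ that have a choice meeting $V$. By (1), $|Z'|\le d^2|V|\le d^4|Z|\le n/d^{16}$. We serve three classes of objects separately.

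- Objects outside $Z\cup Z'$ use the assignment of Lemma 3. They put no load on $V$, and at most $\theta+o(1)$ on any other node.
- Objects in $Z$ split their demands evenly among the recovery sets selected for $Z$ by Definition 2. They put at most $\max_iX_i/(d-7)$ on any node of $V$, and nothing elsewhere.
- Objects in $Z'$ do the same with the sets selected for $Z'$. They put at most $22\log d/(d-7)=o(1)$ on any node.

The first two classes use disjoint sets of nodes. Therefore, w.h.p.,
$$L(X)\le\max\Big\{\theta,\ (1+o(1))\frac{\log n}{d}\Big\}+o(1).$$
Since $\Lambda\ge1$ for large $n$, the theorem follows. ∎

### F. Proof of Corollary 2

Put $r_0=\log n/((s-1)\log_{(2)}n)$ and fix $\varepsilon>0$. Note that $F\sim\log_{(2)}n$.

Suppose that $r\le e^{-\varepsilon}r_0$. Then $\log n/d\ge(e^{\varepsilon}-o(1))\log_{(2)}n$, so $\mathcal I\ge F$ w.h.p. Suppose instead that $r>e^{-\varepsilon}r_0$. Then $\Lambda\ge\log r-\log_{(3)}(sr)$. The right side increases with $r$ for large $r$, so $\Lambda\ge F-\varepsilon-o(1)$. Theorem 2(i), applied along subsequences, gives the lower bound.

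For $r=\lceil e^{\varepsilon}r_0\rceil$, we have $\Lambda=F+\varepsilon+o(1)$ and $\log n/d\sim e^{-\varepsilon}\log_{(2)}n$. Theorem 2(ii) gives $\mathcal I\le F+\varepsilon+o(1)$ w.h.p. Now let $\varepsilon$ tend to $0$ sufficiently slowly. ∎

### G. Proof of Theorem 3

**A splitting inequality.** For $K\ge1$, define
$$G(x)=\begin{cases}\frac x2\log_2(4K/x) & 0<x\le2K,\\ K & x\ge2K.\end{cases}$$
We claim that for $0<a\le b$,
$$G(a)+G(b)-G(a+b)\ge\min\{a,K\}.\tag{7}$$
If $a+b\le2K$, the left side equals $\frac{a+b}{2}H_2\big(\frac a{a+b}\big)$, where $H_2$ is the binary entropy. This is at least $a$, since $H_2(p)\ge2p$ on $[0,\frac12]$.

For the other case, note that $G(x)\ge\min\{x,K\}$ for all $x>0$. This is immediate outside $[K,2K]$, and on that interval it follows from concavity and $G(K)=G(2K)=K$. If $a+b>2K$, then $b>K$. So $G(b)\ge K=G(a+b)$, and (7) follows.

**Lower bound.** Let $N\le sn$ be the number of stored copies, viewed as vectors in $\mathbb F_2^n$. Let $\nu_i$ be the largest demand for $o_i$ alone that can be served with maximum load $1$. Put $K=s\log^2s$. For each $i$ separately, fix an assignment that serves $o_i$ at rate $\min\{\nu_i,K\}$ with maximum load at most $1$. In this assignment, each copy is read at rate at most $1$.

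Call a read for $o_i$ *short* if it includes a copy that involves $o_i$ and has weight at most $r$. Summed over all $i$, the short reads have rate at most $rN$. Any other read contains no exact copy of $o_i$ and must contain exactly two XORs. These two differ in at most $r-1$ coordinates, one of which is $i$. Let $Q$ be the total rate of these other reads, summed over $i$.

Order the objects uniformly at random. Start with all copies in one class. When object $i$ is reached, split each class according to coordinate $i$. Consider the two XORs of a read for $o_i$ that is not short. With probability at least $1/(r-1)$, they are first separated at step $i$. So for some order, the reads with this property have total rate at least $Q/(r-1)$.

Suppose that step $i$ splits a class into nonempty parts of sizes $a\le b$. Each read for $o_i$ whose XORs are separated by this split uses a copy in the smaller part. These reads therefore have rate at most $\min\{a,K\}$. Sum (7) over all splits. The sum telescopes, and $0\le G(x)\le\frac x2\log_2(4K)$ for $x\ge1$. Hence $Q/(r-1)\le\frac N2\log_2(4K)$, and
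$$\frac1n\sum_i\min\{\nu_i,K\}\le D:=s\Big(r+\frac{r-1}{2}\log_2(4K)\Big)=(1+o(1))\frac{r-1}{2}\,s\log_2s.$$

Fix $\varepsilon>0$. Since $D=o(K)$, at least $\varepsilon n/(1+\varepsilon)$ objects have $\nu_i\le(1+\varepsilon)D$. W.h.p. one of them has $X_i\ge(1-o(1))\log n$. The lower bound follows from $L(X)\ge X_i/\nu_i$.

**Construction.** Fix $\varepsilon\in(0,\frac14)$ and put $w=r-1$. Choose an integer $m$ with $\varepsilon s/2<2^{m-1}\le\varepsilon s$, and put $t=\lfloor(1-2\varepsilon)swm/2^m\rfloor$. Then $m\sim\log_2s$ and $t=\Theta(m)$.

Divide the objects into groups of size $w^2tm$, padding the last group with zero objects. Index the objects of a group as $o_{p,b,a}$, with $p\in\mathbb Z_{wt}$, $0\le b<w$ and $1\le a\le m$. For each slope $0\le\sigma<t$, define the line sums
$$z_{\sigma,p,a}=\sum_{b=0}^{w-1}o_{p+\sigma b,\,b,\,a}.$$
Each object lies on one line of each slope. Two such lines share no second object, because $0<|(\sigma-\sigma')(b-b')|<wt$ whenever $\sigma\ne\sigma'$ and $b\ne b'$.

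For each $(\sigma,p)$, store the sums $\sum_{a\in U}z_{\sigma,p,a}$ for all $U\subseteq\{1,\dots,m\}$. The empty sum is neither stored nor read. Also store $2^{m-1}$ numbered exact copies of each object. This uses at most $t2^m/(wm)+2^{m-1}\le(1-\varepsilon)s$ copies per object.

Consider an object with third index $a$, and one of its $t$ lines. There are $2^{m-1}$ pairs $\{U,U\cup\{a\}\}$ with $a\notin U$. Read the two sums of the $j$th pair, together with the $j$th exact copies of the other $w-1$ objects on the line. These are at most $r$ copies, and they sum to the object. So each object has
$$d=t2^{m-1}=(1-2\varepsilon-o(1))\frac{r-1}{2}\,s\log_2s$$
reads that use pairwise disjoint sets of copies. Each copy occurs in at most $w\max\{m,t\}=O(m)$ reads.

Deal the copies to the nodes in cyclic order, one group after another. A group has fewer than $n$ copies, so they land on distinct nodes. The $d$ reads of an object thus use disjoint sets of nodes. Add an exact copy of $o_i$ to each node $i$. Each node now stores at most $(1-\varepsilon)s+3\le s$ copies and lies in $O(sm)=O(d)$ choices.

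Since $d=o(\log n)$, Lemma 1 with $\mu=O(1)$ gives $\mathcal I\le(1+o(1))\log n/d$ w.h.p. Let $\varepsilon$ tend to $0$ sufficiently slowly. ∎

## References

[1] M. F. Aktaş, A. Behrouzi-Far, E. Soljanin and P. Whiting, "Evaluating load balancing performance in distributed storage with redundancy," *IEEE Trans. Inf. Theory*, 2021. arXiv:1910.05791.

[2] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, "Balanced allocations," *SIAM J. Comput.*, 1999.

[3] P. B. Godfrey, "Balls and bins with structure: Balanced allocations on hypergraphs," *Proc. SODA*, 2008.

[4] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Batch codes and their applications," *Proc. STOC*, 2004.

[5] A. S. Rawat, Z. Song, A. G. Dimakis and A. Gál, "Batch codes through dense graphs without short cycles," *IEEE Trans. Inf. Theory*, 2016.

[6] M. Aktaş, G. Joshi, S. Kadhe, F. Kazemi and E. Soljanin, "Service rate region: A new aspect of coded distributed system design," *IEEE Trans. Inf. Theory*, 2021. arXiv:2009.01598.

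[7] H. Ly and E. Soljanin, "Service rate regions of MDS codes & fractional matchings in quasi-uniform hypergraphs," arXiv:2504.17244, 2025.

[8] M. F. Aktaş and E. Soljanin, "Controlling data access load in distributed systems," arXiv:2312.10360, 2023.

[9] R. Pyke, "Spacings," *J. Roy. Statist. Soc. B*, 1965.

[10] R. L. Townsend and E. J. Weldon, "Self-orthogonal quasi-cyclic codes," *IEEE Trans. Inf. Theory*, 1967.

[11] A. Amit and N. Linial, "Random graph coverings I: General theory and graph connectivity," *Combinatorica*, 2002.

[12] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

[13] O. Goldreich, H. Karloff, L. J. Schulman and L. Trevisan, "Lower bounds for linear locally decodable codes and private information retrieval," *Comput. Complexity*, 2006.

[14] S. Kadhe and R. Calderbank, "Rate optimal binary linear locally repairable codes with small availability," *Proc. IEEE ISIT*, 2017.

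[15] R. Paturi, P. Pudlák and F. Zane, "Satisfiability coding lemma," *Proc. FOCS*, 1997.
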